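# EXISTENCE AND COST OF A COMMON BASIS IN LARGE-SCALE FUNCTIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression with many functional predictors can be analyzed by expanding all curves in one orthonormal basis and standardizing the coefficients. The supporting theory assumes that the resulting correlation matrix stays well conditioned as the truncation size $s$ grows. We ask whether any basis has this property. For stationary predictors with monotone spectral densities, one of them of Matérn type, such a basis exists if and only if the predictors are uniformly noncollinear and their spectral densities are uniformly doubling. Thus, an Ornstein–Uhlenbeck predictor shares no well-conditioned basis with an independent squared-exponential predictor, or even with certain predictors whose spectra are within a logarithmic factor of its own. We then find the least attainable condition number when some predictors are stationary with spectral decay $|\xi|^{-a}$, and others are such processes minus their initial values. Among systems that approximate as well as principal components, it is of order $s^{(a-1)/2}$ if the system may change with $s$. For a basis fixed in advance, the order $s^{a-1}/(\log s)^{\nu}$ is attainable if and only if $\nu\le 2$.

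*Key words and phrases:* Baseline correction, condition number, doubling spectral density, functional linear regression, high dimensions, pre-fixed basis.

## 1. Introduction

Functional linear regression (FLR) relates a scalar response to a random curve through an integral against an unknown slope function. With $p_n$ centered curves on $[0,1]$ recorded for each of $n$ independent subjects, the model is

$$Y_i=\sum_{j=1}^{p_n}\int_0^1X_{ij}(t)\beta_j(t)\,dt+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the errors are centered, have variance $\sigma^2$, and are independent of the curves. Fan, James and Radchenko (2015) studied estimation in (1.1) for large $p_n$. Xue and Yao (2021) developed a decorrelated score test for an arbitrary subset of the slopes.

To avoid $p_n$ separate principal component analyses, Xue and Yao (2021) expand every predictor in the same orthonormal basis $\{b_k\}$. Let $\theta_{ijk}=\int X_{ij}b_k$ and $\omega_{jk}=E(\theta_{ijk}^2)$. Let $G_i$ collect the $\theta_{ijk}$ with $j\le p_n$ and $k\le s_n$, and put $I=E(G_iG_i')$ and $\Lambda=\mathrm{diag}(\omega_{jk}^{1/2})$. Each of their theorems assumes, in their Condition (A3), that the standardized information matrix $\breve I=\Lambda^{-1}I\Lambda^{-1}$ satisfies

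$$0<m_0\le\lambda_{\min}(\breve I)\le\lambda_{\max}(\breve I)\le m_1<\infty .\tag{1.2}$$

Condition (1.2) restricts more than the dependence between predictors. For uncorrelated predictors, $\breve I$ is block diagonal, but it need not be the identity. For example, expand a Brownian motion in the basis $1,\sqrt2\cos(\pi t),\sqrt2\cos(2\pi t),\dots$. The cosine coefficients are mutually uncorrelated, and the $k$th has squared correlation $6/(\pi k)^2$ with the coefficient of the constant. These numbers sum to one, so the first $s$ coefficients give $\lambda_{\min}$ of order $1/s$. A single predictor can be repaired by passing to its eigenfunctions. With several predictors, it is not clear that any basis will do.

This leads to two questions. For which predictors does some common basis satisfy (1.2)? When none does, how well conditioned can $\breve I$ be made?

Our first contribution is a necessary and sufficient condition for stationary predictors with monotone spectra. On a circle, the Fourier basis diagonalizes all stationary covariances at once. On an interval, a Matérn predictor is compatible only with spectra that fall by a bounded factor when the frequency doubles. The necessity of this condition holds over all orthonormal systems, including those that use the true covariances and change with $n$.

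Our second contribution gives sharp rates in a basic case where (1.2) must fail, namely, when some curves are recorded as changes from their initial value and others are not. For a Brownian motion and an Ornstein–Uhlenbeck process, and under a natural approximation requirement, the best condition number at truncation size $s$ is of order $s^{1/2}$. A basis fixed in advance can attain $s/(\log s)^2$, but no higher power of the logarithm.

Section 2 sets up the problem and reviews related work. Sections 3 and 4 state the results, and the Appendix contains the proofs.

## 2. Conditioning of the Standardized Information Matrix

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$. The notation $A\lesssim B$ means $A\le CB$ for a constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$. We consider a sequence of predictors $X_1,X_2,\dots$, noting that a finite family can be extended by independent copies. The covariance form of a process $X$ is $Q_X(u)=\mathrm{var}\langle X,u\rangle$.

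A *sieve* consists of an orthonormal system $b_1,\dots,b_s$ for each $s$, whose spans $V_s$ satisfy $\mathrm{dist}(u,V_s)\to0$ for every $u\in L^2[0,1]$. The functions may change with $s$, as orthonormalized B-splines do. A *pre-fixed basis* is a sieve formed by the initial segments of one complete orthonormal sequence.

The diagonal part of a form $Q$ on $V_s$ is $D_Q(u)=\sum_{k\le s}Q(b_k)\langle u,b_k\rangle^2$. With $p$ predictors and truncation size $s$, the extreme eigenvalues of $\breve I$ are the extreme values of

$$\mathrm{var}\Big(\sum_{j\le p}\langle X_j,u_j\rangle\Big)\Big/\sum_{j\le p}D_{Q_{X_j}}(u_j),\qquad u_1,\dots,u_p\in V_s.\tag{2.1}$$

Let $\kappa_{p,s}=\lambda_{\max}(\breve I)/\lambda_{\min}(\breve I)$. Because $\breve I$ has unit diagonal, (1.2) holds exactly when $\kappa_{p_n,s_n}$ is bounded. Moreover, $\kappa_{p,s}\le K$ implies that each $Q=Q_{X_j}$ with $j\le p$ satisfies

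$$K^{-1}D_Q(u)\le Q(u)\le KD_Q(u),\qquad u\in V_s.\tag{2.2}$$

The number $\kappa_{p,s}$ has a direct meaning for testing. Suppose the slopes lie in $V_s$, with coefficient vector $\eta$. With known variances, the score vector of Xue and Yao (2021) for the global null is, up to sign, $T=n^{-1/2}\sum_i\Lambda^{-1}G_iY_i$. Its mean is $n^{1/2}\breve I\Lambda\eta$, and its null covariance is $\sigma^2\breve I$. Therefore,

$$\inf_{\eta\ne0}\frac{\|ET\|_2^2/\lambda_{\max}(\sigma^2\breve I)}{n\eta'I\eta/\sigma^2}=\frac1{\kappa_{p,s}}.$$

In this sense, $\kappa_{p,s}$ is the worst-case loss of signal-to-noise ratio from standardizing the coefficients instead of whitening them.

Dependence between the predictors is controlled by a condition that involves no basis:

(C1) $\mathrm{var}\big(\sum_{j\le p}\langle X_j,u_j\rangle\big)\asymp\sum_{j\le p}Q_{X_j}(u_j)$, uniformly in $p$ and in $u_1,\dots,u_p\in L^2[0,1]$.

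Under (C1), the extreme values of (2.1) change only by constant factors if the predictors are taken to be uncorrelated. The same is true if each $Q_{X_j}$ is replaced by a uniformly equivalent form.

**Remark 1.** For one predictor, (2.2) is a version of the link condition assumed by Cardot and Johannes (2010). Exactly common eigenfunctions are a modeling assumption in Flury (1984) and Zapata, Oh and Petersen (2022). The closest positive results show that suitable wavelets diagonally precondition operators of finite order (Dahmen and Kunoth (1992); Donoho (1995)), including Matérn covariances on closed manifolds (Harbrecht et al. (2021)). On the negative side, Noutsos, Serra-Capizzano and Vassalos (2004) show the failure of standard transform algebras for multilevel Toeplitz matrices. The fact that specially constructed Hilbert norms may have no common basis goes back to Zobin and Mityagin (1974). We know of no earlier necessary condition for stationary covariances that covers all bases, or of earlier sharp rates for the best common basis.

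## 3. Exact Criterion for Stationary Predictors

We first assume that the predictors are stationary, with monotone spectra:

(C2) $\mathrm{cov}\{X_j(t),X_j(t')\}=(2\pi)^{-1}\int f_j(\xi)e^{i\xi(t-t')}d\xi$, where $f_j$ is even, bounded, integrable, and nonincreasing on $[0,\infty)$. In addition, $0<f_j(0)\le C_0f_j(1)$ for a constant $C_0$.

The last inequality prevents the correlation ranges from becoming arbitrarily long relative to the interval. It allows arbitrarily short ranges. We also require one predictor of ordinary smoothness:

(C3) $f_1(\xi)\asymp(1+|\xi|)^{-a}$, for some $a>1$.

Every Matérn process satisfies (C3), and the Ornstein–Uhlenbeck process has $a=2$. Some condition of this kind is needed, because identically distributed predictors always share their eigenfunctions.

The *doubling constant* $\mathcal D(f)$ is the least $D$ such that $f(\xi)\le Df(2\xi)$ for all $\xi>0$. It is infinite if there is no such $D$.

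**Theorem 1.** *Under conditions* (C2) *and* (C3), *the following statements are equivalent.*

1) *There are a sieve and sequences $p_n,s_n\to\infty$ for which* (1.2) *holds.*

2) *Condition* (C1) *holds, and $\sup_j\mathcal D(f_j)<\infty$.*

3) *There is a pre-fixed basis for which $\sup_{p,s}\kappa_{p,s}<\infty$ and $\omega_{jk}\asymp f_j(k)$, uniformly in $j$ and $k$.*

We give three examples, each with independent predictors.

- Consider Matérn predictors, with $f_j(\xi)\propto(2\nu_j/\varrho_j^2+\xi^2)^{-\nu_j-1/2}$, smoothness $\nu_j\ge1/2$, and bounded ranges $\varrho_j$. Here $\mathcal D(f_j)=2^{2\nu_j+1}$, so (1.2) can be met if and only if $\sup_j\nu_j<\infty$.

- The covariance functions $e^{-(t-t')^2}$ and $\{1+(t-t')^2\}^{-1}$ have spectra that are not doubling. One such predictor and one Matérn predictor make (1.2) false for every sieve.

- Let $f(\xi)=(k!)^{-2}$ for $k!\le|\xi|<(k+1)!$, $k\ge1$, and let $f=1$ on $(-1,1)$. Then $\xi^{-2}\le f(\xi)\lesssim\xi^{-2}(\log\xi)^2$ for large $\xi$, but $\mathcal D(f)=\infty$. This predictor is incompatible with an Ornstein–Uhlenbeck predictor, although their spectra agree up to a logarithmic factor.

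The implication from 2) to 3) is a standard interpolation argument; compare Mikhailets and Murach (2015). The basis is the continuous version of that of Demmler and Reinsch (1975), and depends only on a bound for the doubling constants.

The new part is the implication from 1) to 2). Suppose that a spectrum drops steeply near a frequency $\xi_0$, and consider the basis functions whose variances lie above the middle of the drop. We show that their span must reach frequencies far above $\xi_0$ near the endpoints. Stationarity, through the reflection identity (A.6), prevents any one of them from concentrating at those frequencies. The two facts together make the Matérn block of $\breve I$ nearly singular.

## 4. Sharp Rates for Baseline-Corrected Predictors

Let $Z$ be stationary, with spectral density $g(\xi)\asymp(1+|\xi|)^{-a}$ for some $a>1$. Let $Z^\circ(t)=Z(t)-Z(0)$ be its baseline-corrected version. We consider models containing both kinds of curves:

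(C4) Each $Q_{X_j}$ is equivalent to $Q_Z$ or to $Q_{Z^\circ}$, uniformly in $j$, with $Q_{X_1}\asymp Q_Z$ and $Q_{X_2}\asymp Q_{Z^\circ}$.

For $a=2$, this covers any mixture of Ornstein–Uhlenbeck processes and Brownian motions with comparable parameters. Under (C1) and (C4), the order of $\kappa_{p,s}$ is the same for all $p\ge2$, so we write $\kappa_s$.

A sieve can make $\kappa_s$ grow slowly by ignoring a slowly shrinking neighborhood of the origin. To obtain meaningful rates, we call a sieve *efficient* if, for some constant $M$ and all $s$,

$$Q_Z(w)\le Ms^{-a}\|w\|^2\qquad\text{for all }w\perp V_s.\tag{4.1}$$

The left side is the variance that a discarded part $w$ of a slope contributes to (1.1). The order $s^{-a}$ is the smallest possible, and is attained by the principal components of $Z$. By duality, (4.1) says that $V_s$ approximates the Sobolev class $H^{a/2}$ at the usual rate $s^{-a/2}$. Polynomials and splines of sufficiently high order are efficient.

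**Theorem 2.** *Under conditions* (C1) *and* (C4), *every sieve has $\kappa_s\to\infty$. Every efficient sieve satisfies $\kappa_s\gtrsim s^{(a-1)/2}$, and some efficient sieve satisfies $\kappa_s\lesssim s^{(a-1)/2}$.*

The optimal system splits the constant function into two orthogonal pieces at the scale $s^{-1/2}$, and so changes with $s$. The next theorem shows that this dependence on $s$ is essential.

**Theorem 3.** *Under conditions* (C1) *and* (C4), *every efficient pre-fixed basis satisfies*

$$\sum_{s=1}^\infty\frac1s\Big(\frac{\kappa_s}{s^{a-1}}\Big)^{1/2}=\infty .\tag{4.2}$$

*An efficient pre-fixed basis with $\kappa_s=O\{s^{a-1}/(\log s)^\nu\}$ exists if and only if $\nu\le2$.*

Thus, up to logarithms, fixing the basis in advance squares the best bound on the condition number. For $a=2$, the cosine basis of Section 1 has $\kappa_s\asymp s$, and no efficient pre-fixed basis improves its exponent.

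These theorems determine when (1.2) can be invoked and by how much it otherwise fails. They do not assert that the decorrelated score test then loses its level. Under (C1), the ill-conditioning disappears if each population block of $I$ is whitened separately. That remedy requires a matrix factorization for each predictor, and our results identify cases in which no common orthonormal basis with diagonal scaling can replace it.

## Appendix

### A. Proof of Theorem 1

Functions on $[0,1]$ are extended by zero, and $\hat u(\xi)=\int u(t)e^{-i\xi t}dt$. For a bounded spectral density $f$ and real $G\in L^2(\mathbb R)$, put

$$Q_f(u)=\frac1{2\pi}\int f|\hat u|^2,\qquad\|G\|_f^2=\frac1{2\pi}\int\frac{|\hat G|^2}{f},$$

with $0/0=0$. The norm $\|\cdot\|_f$ is translation invariant. By the Cauchy–Schwarz inequality, with equality at $\hat G=f\hat u$,

$$Q_f(u)=\sup_G\ \langle u,G\rangle^2/\|G\|_f^2.\tag{A.1}$$

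We use two classical facts about polynomials (Borwein and Erdélyi (1995)). First, let $P$ have degree less than $m$, let $J$ be an interval of length $d$, and let $t$ be within distance $xd$ of $J$. The Legendre expansion and Chebyshev's growth inequality give

$$|P(t)|\le md^{-1/2}\{1+2x+2(x+x^2)^{1/2}\}^m\|P\|_{L^2(J)}.\tag{A.2}$$

Second, Bernstein's inequality states that

$$|P'(y)|\le(\deg P)(y_0^2-y^2)^{-1/2}\sup_{[-y_0,y_0]}|P|,\qquad|y|<y_0.\tag{A.3}$$

It is clear that 3) implies 1).

**Proof that 2) implies 3).** Choose an integer $m$ with $4^m\ge2\sup_j\mathcal D(f_j)$. Let $\{b_k\}$ be the orthonormal eigenbasis of the form $\int_0^1(v^{(m)})^2$ on $H^m[0,1]$. Its eigenvalues satisfy $1+\mu_k\asymp k^{2m}$ (Pinkus (1985, Chap. IV)).

For $x\ge1$, let $g_x(\xi)=\{1+(\xi/x)^{2m}\}^{-1}$, so that $\|G\|_{g_x}^2=\|G\|^2+x^{-2m}\|G^{(m)}\|^2$. There is an extension operator from $[0,1]$ to $\mathbb R$ that is bounded in both $L^2$ and $H^m$. Hence, (A.1) gives, uniformly in $x\ge1$,

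$$Q_{g_x}(u)\asymp\sup_{v\in H^m[0,1]}\frac{\langle u,v\rangle^2}{\int_0^1\{v^2+x^{-2m}(v^{(m)})^2\}}=\sum_k\frac{\langle u,b_k\rangle^2}{1+x^{-2m}\mu_k}\asymp\sum_kg_x(k)\langle u,b_k\rangle^2.$$

For $f=f_j$, we have

$$f\asymp\sum_{i\ge0}\{f(2^i)-f(2^{i+1})\}g_{2^i}.$$

Indeed, if $2^l\le|\xi|<2^{l+1}$ with $l\ge0$, the terms with $i\ge l$ have a sum of order $f(2^l)\asymp f(\xi)$. The other terms sum to at most $f(2^l)\sum_{i<l}\{\mathcal D(f)/4^m\}^{l-i}\le f(2^l)$. For $|\xi|<1$, both sides are of order $f(1)$.

It follows that $Q_{f_j}(u)\asymp\sum_kf_j(k)\langle u,b_k\rangle^2$, uniformly in $j$. Together with (C1) and (2.1), this proves 3).

**Proof that 1) implies 2).** Suppose that $\kappa_{p_n,s_n}\le K$. By (2.1) and (2.2), the relation in (C1) holds with constant $K^2$ for $p\le p_n$ and $u_j\in V_{s_n}$. Letting $n\to\infty$ gives (C1).

Fix $j$, and write $f=f_j$ and $g=f_1$. We show that $\mathcal D(f)\le4^m$ for a large integer $m$ depending only on $K$, $C_0$, and $g$. Implied constants depend only on these three objects. The symbol $o_s(1)$ denotes a term that vanishes as $s=s_n\to\infty$, with $f$ and $m$ fixed.

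Take $4^m>C_0$, and suppose that $f(\xi_0)>4^mf(2\xi_0)$ for some $\xi_0>0$. By (C2), every such $\xi_0$ exceeds $1/2$. We can therefore choose $\xi_0$ so that none of $\xi_0/2,\xi_0/4,\dots$ has this property. Rescale $f$ so that $f(\xi_0)=2^m$, which does not affect (2.2). Then

$$f\ge2^m\text{ on }[0,\xi_0],\qquad f\le2^{-m}\text{ on }[2\xi_0,\infty),\qquad\xi^{2m}f(\xi)\le2^m(2\xi_0)^{2m}\text{ on }[0,2\xi_0].\tag{A.4}$$

The last bound follows from monotonicity and $f(2^{-i}\xi_0)\le2^m4^{mi}$. Let $\mathcal S=\{k\le s:Q_f(b_k)\ge1\}$.

*Step 1: A lower bound on the variances under $g$.* We show that, for large $m$ and then large $s$,

$$Q_g(b_k)\gtrsim(m+\xi_0)^{-a},\qquad k\in\mathcal S.\tag{A.5}$$

Let $b=b_k$ with $k\in\mathcal S$. By (2.2), $\langle u,b\rangle^2\le KQ_f(u)/Q_f(b)$ on $V_s$. Let $u_0\in V_s$ represent this functional in the inner product defined by $Q_f$, and define $G$ by $\hat G=f\hat u_0$. Then $G$ is real, $\|G\|_f^2\le K/Q_f(b)\le K$, and $e=G1_{[0,1]}-b$ is orthogonal to $V_s$.

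The covariance operator is compact, so $\sup\{Q_f(w):w\perp V_s,\ \|w\|\le1\}=o_s(1)$. Since $\|e\|^2=\langle e,G\rangle\le\{KQ_f(e)\}^{1/2}$, we obtain $\|e\|=o_s(1)$, uniformly over $k\in\mathcal S$.

For $|y|\le1$, define

$$\Phi(y)=\int_0^1G(t+y)G(t)\,dt,\qquad\Psi(y)=\int_0^{1-y}G(t+y)G(t)\,dt.$$

Translation invariance and (A.1) give $|\Phi(y)|\le\|G\|_fQ_f(b+e)^{1/2}\le K^{1/2}+o_s(1)$. For $y\ge0$, $\Psi$ is the autocorrelation of $b+e$, so $|\Psi(y)|\le1+o_s(1)$.

The numbers $\Psi(y)$, $\Psi(-y)$, $\Phi(y)$, and $\Phi(-y)$ are the integrals of $G(t+y)G(t)$ over $[0,1-y]$, $[-y,1]$, $[0,1]$, and $[-y,1-y]$, respectively. Therefore,

$$\Psi(y)+\Psi(-y)=\Phi(y)+\Phi(-y).\tag{A.6}$$

Consequently, $|\Psi|\le3K^{1/2}+o_s(1)$ on all of $[-1,1]$. Having a bound on both sides of zero allows us to use (A.3) there.

We next approximate $\Psi$ by a polynomial. Write $G=G_1+G_2$, where $\hat G_1=\hat G1_{[-2\xi_0,2\xi_0]}$. By (A.4),

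$$\|G_2\|^2\le2^{-m}K,\qquad\|G_1^{(m)}\|^2\le2^m(2\xi_0)^{2m}K.$$

Partition $[0,1]$ into intervals $J$ of length $d=1/\lceil40\xi_0/m\rceil$, and let $3J$ be the concentric interval of length $3d$. Let $P_J$ be the Taylor polynomial of $G_1$ of degree $m-1$ at the left end of $3J$. The integral form of the remainder gives

$$\|G_1-P_J\|_{L^2(3J)}\le\frac{(3d)^m}{m!}\|G_1^{(m)}\|_{L^2(3J)}\le(4\xi_0)^{-m}\|G_1^{(m)}\|_{L^2(3J)}.$$

Hence, $\sum_J\|G-P_J\|_{L^2(3J)}^2\le\varepsilon^2$, where $\varepsilon^2=12K2^{-m}$. In particular, $\sum_J\|P_J\|_{L^2(J)}^2\le4$ for large $m$ and $s$.

Put $y_0=d/400$. By (A.2), the $L^2$ norm of $P_J$ on the $y_0$-neighborhood of $J$ is at most $2m(1.11)^m\|P_J\|_{L^2(J)}$. Define

$$P(y)=\sum_J\int_{J(y)}P_J(t+y)P_J(t)\,dt,$$

where $J(y)=J$, except that the right end of the last interval is moved to $1-y$. This is a polynomial of degree less than $2m$. For $|y|\le y_0$ and large $m$, the Cauchy–Schwarz inequality gives

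$$|\Psi(y)-P(y)|\le\varepsilon\{8m(1.11)^m+\varepsilon\}\le1/16,$$

because $1.11<\sqrt2$. Thus, $|P|\le4K^{1/2}$ on $[-y_0,y_0]$. By (A.3), $|P'|\le10mK^{1/2}/y_0$ on $[0,y_0/2]$.

With $h=y_0/(80mK^{1/2})$, it follows that

$$\frac1{2\pi}\int|\hat b+\hat e|^2(1-\cos y\xi)\,d\xi=\Psi(0)-\Psi(y)\le\frac14,\qquad0\le y\le h.$$

The average of $1-\cos y\xi$ over $y\in[0,h]$ is at least $1/2$ when $|\xi|\ge2/h$. Hence, $(2\pi)^{-1}\int_{|\xi|\ge2/h}|\hat b+\hat e|^2\le1/2$. For large $s$, at least one third of the energy of $b$ therefore lies in $[-2/h,2/h]$. Since $2/h\lesssim m/d\lesssim m+\xi_0$, (A.5) follows from (C3).

*Step 2: The remaining basis functions are nearly orthogonal to an exponential.* Let $w\in\mathrm{span}\{b_k:k\le s,\ k\notin\mathcal S\}$, with $\|w\|\le1$. Then $Q_f(w)\le K$ by (2.2), so (A.4) gives $\int_{-\xi_0}^{\xi_0}|\hat w|^2\le2\pi K2^{-m}$. Put $L=\max(\xi_0,m^{1/4})$. We claim that, for large $m$,

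$$\frac1{2\pi}\int_{-L}^L|\hat w|^2\le e^{-m/10}.\tag{A.7}$$

This is immediate if $L=\xi_0$. Otherwise, let $r=\lfloor m/\log m\rfloor$, and let $P_0$ be the Taylor polynomial of $\hat w$ at zero of degree $r-1$. Since $|\hat w^{(r)}|\le1$, we have $|\hat w-P_0|\le L^r/r!=e^{-3m/4+o(m)}$ on $[-L,L]$. As $\xi_0>1/2$, it follows that $\|P_0\|_{L^2[-1/2,1/2]}\lesssim2^{-m/2}$. By (A.2),

$$\sup_{[-L,L]}|P_0|\lesssim r(4L)^r2^{-m/2}=\exp\Big\{\Big(\frac14-\frac{\log2}2\Big)m+o(m)\Big\}.$$

Thus, $|\hat w|\le e^{-0.09m}$ on $[-L,L]$ for large $m$, which proves (A.7).

Put $N=m^{1/8}(m+\xi_0)$, so that $N\ge L$ and $mL/N\ge m^{1/8}/2$. The function $W(z)=\int_0^1w(t)e^{-zt}dt$ is bounded and analytic in the right half-plane. The Poisson–Jensen inequality (Garnett (1981, Chap. II)), familiar from prediction theory, gives

$$\log|W(N)|^2\le\int\log|\hat w|^2\,d\pi_N,\qquad\pi_N(d\xi)=\frac{N\,d\xi}{\pi(N^2+\xi^2)}.$$

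Here $\pi_N([-L,L])\ge L/(2N)$. Let $\varphi=e^{m/10}$ on $[-L,L]$, and $\varphi=1$ elsewhere. By Jensen's inequality and (A.7),

$$\log|W(N)|^2+\frac{mL}{20N}\le\log\int\varphi|\hat w|^2\,d\pi_N\le\log\frac4N.$$

Consequently,

$$N^{1/2}\Big|\int_0^1w(t)e^{-Nt}dt\Big|\le2\exp(-m^{1/8}/80).\tag{A.8}$$

*Step 3: The contradiction.* Fix a nonnegative $\phi\in C_c^\infty(0,1)$ such that $\psi=\phi^{(\lceil a\rceil)}$ has norm one. Let $u(t)=N^{1/2}\psi(Nt)$. Then $\|u\|=1$ and $Q_g(u)\lesssim N^{-a}$.

Write the projection of $u$ onto $V_s$ as $v+w$, where $v$ uses the indices in $\mathcal S$, and $w$ uses the others. Then $\|u-v-w\|=o_s(1)$. By (A.5) and (2.2) for $Q_g$,

$$\|v\|^2\lesssim(m+\xi_0)^aD_{Q_g}(v+w)\lesssim(m+\xi_0)^aQ_g(v+w)\lesssim m^{-a/8}+o_s(1).$$

Integrating by parts, applying (A.8), and letting $s\to\infty$, we obtain

$$\int\phi(t)e^{-t}dt=N^{1/2}\int u(t)e^{-Nt}dt\lesssim m^{-a/16}+\exp(-m^{1/8}/80).$$

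The left side is a positive constant, so this is impossible for large $m$. $\square$

### B. Proof of Theorem 2

Put $\gamma=a-1$. Let $\mathbf 1$ be the constant function, and let $\ell(u)=\langle u,\mathbf 1\rangle$. From now on, $j$ indexes resolution levels instead of predictors.

**Lemma 1.** *There are a number $q>1$ and an orthogonal decomposition $L^2[0,1]=\bigoplus_{j\ge0}E_j$, with projections $\Delta_j$, such that $2\le\dim E_j\asymp q^j$, $\|\Delta_j\mathbf 1\|^2\asymp q^{-j}$, and*

$$Q_{Z^\circ}(u)\asymp Q_0(u):=\sum_jq^{-aj}\|\Delta_ju\|^2,\qquad Q_Z(u)\asymp Q_1(u):=Q_0(u)+\ell(u)^2.$$

*Moreover,*

$$\ell(u)^2\lesssim h^{-\gamma}Q_{Z^\circ}(u)+h\|u\|^2,\qquad0<h\le1.\tag{B.1}$$

**Proof.** We have $Q_{Z^\circ}(u)=(2\pi)^{-1}\int g|\hat u-\ell(u)|^2$. Take $H\in C_c^\infty(\mathbb R)$ equal to one on $[0,1]$, and let $H_h=H(\cdot/h)$. Then $\|H_h\|_g^2\lesssim h^{-\gamma}$ and $\|H_h\|^2\lesssim h$. Since $H_h(0)=1$, Parseval's identity gives

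$$|\langle u,H_h\rangle-\ell(u)|\le Q_{Z^\circ}(u)^{1/2}\|H_h\|_g,$$

which proves (B.1). Also, $\ell(u)^2=\langle u,H\rangle^2\lesssim Q_Z(u)$. Because $\langle Z,u\rangle=\langle Z^\circ,u\rangle+Z(0)\ell(u)$, it follows that $Q_Z\asymp Q_{Z^\circ}+\ell^2$.

The first part of Appendix A, applied to $(1+|\xi|)^{-a}$, shows that the eigenvalues of $Q_Z$ are of order $k^{-a}$. The form $Q_{Z^\circ}$ is positive definite, and agrees with $Q_Z$ on the hyperplane $\ell=0$. Its eigenfunctions $\varphi_k$ are therefore complete, and its eigenvalues satisfy $\lambda_k\asymp k^{-a}$ by interlacing. Rescale $Z$ so that $\lambda_1\le1$.

Take a bounded function $\phi$ on $[0,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil a\rceil$. Then $|\hat\phi(\xi)-1|\lesssim\min(1,|\xi|^a)$. The function $u=h^{-1}\phi(\cdot/h)$ thus has $\ell(u)=1$ and $Q_{Z^\circ}(u)+h^a\|u\|^2\lesssim h^\gamma$. With (B.1), this yields

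$$\sum_k\frac{\ell(\varphi_k)^2}{\lambda_k+h^a}=\sup_u\frac{\ell(u)^2}{Q_{Z^\circ}(u)+h^a\|u\|^2}\asymp h^{-\gamma},\qquad0<h\le1.$$

The upper bound gives $\sum_{\lambda_k\le h^a}\ell(\varphi_k)^2\lesssim h$ for all $h>0$. Hence, for $R>1$, the terms with $\lambda_k\le(h/R)^a$ contribute $O(h^{-\gamma}/R)$ to the displayed sum. By dyadic summation, those with $\lambda_k>(Rh)^a$ contribute $O\{(Rh)^{-\gamma}\}$. For a large fixed $R$, the sum of $\ell(\varphi_k)^2$ over the remaining indices is therefore of order $h$.

Take $q=R^2$, with $R$ sufficiently large, and $E_j=\mathrm{span}\{\varphi_k:q^{-a(j+1)}<\lambda_k\le q^{-aj}\}$. $\square$

By Section 2, we may assume that there are two uncorrelated predictors, with forms $Q_0$ and $Q_1$. Denote their diagonal parts by $D_0$ and $D_1$. Write $\Delta_j\mathbf 1=c_je_j$, where $\|e_j\|=1$ and $c_j\asymp q^{-j/2}$. Let $\Pi_j$ be the projection onto $U_j=E_0\oplus\dots\oplus E_j$, and let $\Pi_j^\perp$ be the complementary projection. The functions $\delta_j=e_j/c_j$ satisfy

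$$\ell(\delta_j)=1,\qquad\|\delta_j\|^2\asymp q^j,\qquad Q_0(\delta_j)\asymp q^{-\gamma j}.$$

For an orthonormal system $b_1,\dots,b_s$, define

$$t_k=\ell(b_k)^2/Q_0(b_k),\qquad z_k(u)=\ell(b_k)\langle u,b_k\rangle.$$

Then $\sum_kz_k(u)=\ell(u)$ on $V_s$. Let $k^*$ maximize $t_k$.

**Lemma 2.** *For $u\in V_s$ and any set $S\subset\{1,\dots,s\}$,*

$$\Big\{\sum_k|z_k(u)|\Big\}^2\le\kappa_sQ_1(u),\qquad\Big\{\sum_{k\in S}|z_k(u)|\Big\}^2\le\kappa_sQ_0(u)\sum_{k\in S}t_k,\qquad\sum_{k\ne k^*}t_k\le3\kappa_s.$$

**Proof.** Put $A=1/\lambda_{\min}(\breve I)\ge1$ and $B=\lambda_{\max}(\breve I)\ge1$. Since $\ell^2\le Q_1\le BD_1$,

$$\sum_k\frac{t_k}{1+t_k}=\sup_{u\in V_s}\frac{\ell(u)^2}{D_1(u)}\le B.$$

The first two claims follow from the Cauchy–Schwarz inequality, using $D_1\le AQ_1$ and $D_0\le AQ_0$.

If $k\ne k^*$ and $t_k>0$, take $u=b_k/\ell(b_k)-b_{k^*}/\ell(b_{k^*})$. Then $D_1(u)\ge2$, whereas $Q_1(u)=Q_0(u)\le4/t_k$. Thus, $t_k\le2A$, and so $\sum_{k\ne k^*}t_k\le(1+2A)B\le3\kappa_s$. $\square$

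**Lower bound.** Let $u^i$ be the projection of $\delta_i$ onto $V_s$. We show that $\kappa_s\gtrsim q^{\gamma j/2}$ whenever

$$Q_1(\delta_i-u^i)\lesssim q^{-\gamma i},\qquad0\le i\le j.\tag{B.2}$$

For any sieve and any fixed $j$, (B.2) holds with constant one for large $s$. For an efficient sieve, it holds whenever $q^j\le s$. Both lower assertions of the theorem will therefore follow.

Under (B.2), for $i\le j$,

$$Q_0(u^i)+\{\ell(u^i)-1\}^2+Q_1(u^i-u^j)\lesssim q^{-\gamma i}.$$

Suppose that $\kappa_s\le\varepsilon q^{\gamma j/2}$ for a small $\varepsilon$. The implied constants below do not depend on $\varepsilon$. Since $\kappa_s\ge1$, we have $\ell(u^j)=1+O(\varepsilon)$. Lemma 2 gives $\sum_{k\ne k^*}|z_k(u^j)|\lesssim\varepsilon$, so $z_{k^*}(u^j)\ge3/4$. Applying the lemma with $S=\{k^*\}$ yields

$$t_{k^*}\gtrsim q^{\gamma j}/\kappa_s.\tag{B.3}$$

Let $i$ be the least integer with $q^{\gamma i}\ge C\kappa_s$, where $C$ is a large constant. Then $i\le j$ for small $\varepsilon$. The first inequality of Lemma 2 gives $|z_{k^*}(u^i-u^j)|\le1/4$. Hence,

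$$1/2\le z_{k^*}(u^i)\le|\ell(b_{k^*})|\,\|\delta_i\|,$$

so $\ell(b_{k^*})^2\gtrsim\kappa_s^{-1/\gamma}$. Now apply (B.1) to $b_{k^*}$, with $h$ a small multiple of $\ell(b_{k^*})^2$. This gives $t_{k^*}\lesssim|\ell(b_{k^*})|^{-2\gamma}\lesssim\kappa_s$. By (B.3), $\kappa_s^2\gtrsim q^{\gamma j}$, a contradiction for small $\varepsilon$.

**Upper bound.** For large $s$, choose $j$ with $\dim U_{j-1}<s\le\dim U_j$, so that $s\asymp q^j$. Choose an $s$-dimensional space with

$$U_{j-1}+\mathbb R\mathbf 1\subset V_s\subset U_j+\mathbb R\mathbf 1.$$

The first inclusion gives (4.1). By the second, $\Pi_j^\perp u$ is a multiple of $\Pi_j^\perp\mathbf 1$ for $u\in V_s$, so $\|\Pi_j^\perp u\|\lesssim\|\Delta_{j+1}u\|$. The Cauchy–Schwarz inequality then gives $\ell(u)^2\lesssim s^\gamma Q_0(u)$ on $V_s$.

Let $v_0=\Pi_{\lfloor j/2\rfloor}\mathbf 1$ and $v_1=\mathbf 1-v_0$. Normalize these two orthogonal functions. Complete them to a basis of $V_s$ by an orthonormal system that diagonalizes $Q_0$ on their orthogonal complement in $V_s$. On that complement, $\ell=0$ and $Q_1=Q_0$. Each correlation matrix then has three identity blocks on its diagonal, so $\lambda_{\max}(\breve I)\le3$.

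Write $u\in V_s$ as $x_0\bar v_0+x_1\bar v_1+w$, where $\bar v_r=v_r/\|v_r\|^2$ and $x_r=\langle u,v_r\rangle$. Then $x_0+x_1=\ell(u)$, and

$$x_0^2\lesssim s^{\gamma/2}Q_0(u),\qquad x_1^2\lesssim s^\gamma Q_0(u),\qquad Q_0(\bar v_0)\lesssim1,\qquad Q_0(\bar v_1)\lesssim s^{-\gamma/2}.$$

Thus, $Q_0(x_r\bar v_r)\lesssim s^{\gamma/2}Q_0(u)$ for $r=0,1$. The triangle inequality gives the same bound for $Q_0(w)$. These three terms sum to $D_0(u)$. Finally, since $x_1=\ell(u)-x_0$,

$$D_1(u)=D_0(u)+x_0^2+x_1^2\lesssim s^{\gamma/2}Q_1(u).$$

Hence, $\lambda_{\min}(\breve I)\gtrsim s^{-\gamma/2}$. $\square$

### C. Proof of Theorem 3

We keep the notation of Appendix B. For a pre-fixed basis, $\kappa_s$ is nondecreasing by eigenvalue interlacing.

**Proof of (4.2).** Let $s(j)=\lceil q^j\rceil$, and now let $u^j$ be the projection of $\delta_j$ onto $V_{s(j)}$. Efficiency gives $\ell(u^j)\to1$ and

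$$Q_0(u^j)+Q_1(u^j-u^{j-1})\lesssim q^{-\gamma j}.$$

Suppose that the series in (4.2) converges. By monotonicity, $\sum_j(\kappa_{s(j)}q^{-\gamma j})^{1/2}<\infty$. The first inequality of Lemma 2 shows that the sequences $\{z_k(u^j)\}_{k\ge1}$ converge in $\ell_1$ as $j\to\infty$. The entries of the limit sum to one.

For each fixed $k$, however, the second inequality gives $z_k(u^j)^2\lesssim t_k\kappa_{s(j)}q^{-\gamma j}\to0$. This contradiction proves (4.2), which excludes $\nu>2$.

**Construction for $\nu=2$.** The preceding argument shows that the mass of $\{z_k(u^j)\}$ must keep passing from one basis function to another. We make it do so slowly, using logarithmic cutoffs.

*Step 1: An orthogonal decomposition of the constant.* Put $\varepsilon_l=1/(l\log l)$ for $l\ge2$. Choose unit vectors $e_l'\in E_l$ orthogonal to $e_l$. Let $k_0=0$, let $k_1$ be a large integer, and for $r\ge1$ set

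$$j_r=\lceil a\rceil k_r,\qquad m_r=j_r^2,\qquad k_{r+1}=j_r^3.$$

Define $\chi_0=\mathbf 1$ and

$$\chi_r=\sum_l\vartheta_{rl}c_le_l+\sum_{l=k_r}^{j_r}\rho_{rl}e_l',\qquad\rho_{rl}=\varepsilon_{j_r}q^{l/2-j_r}.$$

Here $\vartheta_{rl}=0$ for $l<j_r$, and $\vartheta_{rl}=\min(1,\log l/\log j_r-1)$ for $l>j_r$.

We choose the remaining number $x=\vartheta_{rj_r}$ so that $\|\chi_r\|^2=\ell(\chi_r)$. Because $0\le\vartheta_{rl}\le(l-j_r)\varepsilon_{j_r}$ for $l>j_r$, this equation has the form $x^2-x=O(\varepsilon_{j_r})$. For large $k_1$, it has a root $x=O(\varepsilon_{j_r})$, which we take. Summing geometric series gives

$$\|\chi_r\|^2\asymp\varepsilon_{j_r}^2q^{-j_r},\qquad Q_0(\chi_r)\lesssim\varepsilon_{j_r}^2q^{-2j_r-\gamma k_r}.\tag{C.1}$$

The function $\chi_r$ vanishes on the levels below $k_r$, and agrees with $\mathbf 1$ on the levels from $m_r$ onward. Hence, $\langle\chi_i,\chi_r\rangle=\|\chi_r\|^2$ for $i\le r$. The differences $v_r=\chi_r-\chi_{r+1}$, $r\ge0$, are therefore orthogonal, sum to $\mathbf 1$, and satisfy $\ell(v_r)=\|v_r\|^2$. Each $v_r$ involves only the levels $k_r\le l<m_{r+1}$. By (C.1),

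$$Q_0(v_r)/\|v_r\|^4\lesssim\varepsilon_{j_r}^{-2}q^{-\gamma k_r},\qquad r\ge1.\tag{C.2}$$

*Step 2: The basis.* Let $\mathcal M$ be the closed span of the $v_r$. Put $U_{-1}=\{0\}$ and

$$W_l=(U_l+\mathcal M)\ominus(U_{l-1}+\mathcal M).$$

List orthonormal bases of $W_0,W_1,\dots$ in order, inserting $v_r/\|v_r\|$ just before the basis of $W_{k_r}$. The result is a complete orthonormal sequence.

Given $j$, let $r$ be defined by $k_r\le j<k_{r+1}$. Since $v_i\perp U_j$ for $i>r$, the functions listed up to the end of $W_j$ span

$$F_j=U_j+\mathrm{span}(v_0,\dots,v_r),\qquad\dim F_j\asymp q^j.$$

If $w\perp F_j$, then $Q_0(w)\le q^{-aj}\|w\|^2$. Also, $\ell(w)^2=\langle w,\chi_{r+1}\rangle^2\lesssim q^{-aj}\|w\|^2$, by (C.1) and $j_{r+1}\ge aj$. The basis is thus efficient. By monotonicity of $\kappa_s$, it remains to bound the condition number on $F_j$ by a multiple of $q^{\gamma j}/j^2$ for large $j$.

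*Step 3: The structure of $F_j$.* Put $|\phi|_j^2=\sum_lq^{a\min(l,j)}\|\Delta_l\phi\|^2$ and $\tau_i=\vartheta_{i,j+1}\in[-1,1]$. For $j,l\ge2$, we have

$$|\vartheta_{i,l+1}-\vartheta_{il}|\lesssim\varepsilon_l,\qquad\rho_{il}\le\varepsilon_lq^{-l/2},\qquad\varepsilon_l\lesssim(1+|l-j|)^2\varepsilon_j,$$

where $\rho_{il}=0$ outside $k_i\le l\le j_i$. Thus, $\|\Delta_l(\chi_i-\tau_i\mathbf 1)\|\lesssim\varepsilon_j(1+|l-j|)^3q^{-l/2}$ for all $l\ge0$. It follows that

$$|\mathbf 1|_j^2\lesssim q^{\gamma j},\qquad|\chi_i-\tau_i\mathbf 1|_j^2\lesssim\varepsilon_j^2q^{\gamma j},\quad i\ge1.\tag{C.3}$$

Let $u\in F_j$ and $N=\|(\Delta_{j+1}+\Delta_{j+2})u\|$. Since $\mathbf 1-\chi_i\in U_j$ for $i<r$, we can write

$$u=u_0+\mu,\qquad u_0\in U_j,\qquad\mu=\alpha(\mathbf 1-\chi_{r+1})+\zeta v_r\in\mathcal M.$$

If $r=0$ or $j\ge m_r-1$, then $\mathbf 1-\chi_r\in U_j$ as well, and we take $\zeta=0$. We claim that

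$$\sum_{l\le j}q^{al}\|\Delta_l\mu\|^2\lesssim q^{aj}N^2,\tag{C.4}$$

$$\Pi_j^\perp u=u'+\zeta'\Pi_j^\perp v_r,\qquad\|u'\|\lesssim N,\qquad|\zeta'|\,\|v_r\|^2\lesssim\varepsilon_jq^{-j/2}N,\tag{C.5}$$

where $\zeta'=0$ unless $r\ge1$ and $j<j_r$. In every case, the coefficient of $e_{j+1}$ in $u$ gives $|\alpha+\zeta\tau_r|\lesssim q^{j/2}N$, with the $\zeta$ terms omitted when $r=0$.

Suppose first that $r=0$ or $j\ge j_r$. If $\zeta\ne0$, then $j\le m_r-2$, and $\vartheta_{r,j+2}-\vartheta_{r,j+1}\asymp\varepsilon_j$. The coefficient of $e_{j+2}$ then gives $|\zeta|\varepsilon_j\lesssim q^{j/2}N$. By (C.3), $y=\alpha\mathbf 1+\zeta\chi_r$ satisfies $|y|_j^2\lesssim q^{aj}N^2$. Now $\mu$ is $y$ minus its orthogonal projection onto $\chi_{r+1}$, and $\chi_{r+1}\perp U_j$. Hence, $\Pi_j\mu=\Pi_jy$ and $\|\Pi_j^\perp\mu\|\le\|\Pi_j^\perp y\|\lesssim N$. This proves both claims, with $\zeta'=0$.

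Suppose next that $k_r\le j<j_r$. The coefficient of $e_{j+1}'$ gives $|\zeta|\rho_{r,j+1}\le N$. Since $|\tau_r|c_{j+1}\lesssim\rho_{r,j+1}$, we also have $|\alpha|\lesssim q^{j/2}N$. These bounds give (C.4), because $\Pi_jv_r=\sum_{l=k_r}^j\rho_{rl}e_l'$. By (C.1), they give (C.5) with $\zeta'=\zeta$ and $u'=\alpha\Pi_j^\perp(\mathbf 1-\chi_{r+1})$.

*Step 4: The largest eigenvalue.* Apply Step 3 to $u\in W_j\subset F_j$. As $u_0=\Pi_ju-\Pi_j\mu$, (C.4) gives $\sum_lq^{al}\|\Delta_lu_0\|^2\lesssim q^{aj}\|u\|^2$. For any $w\perp\mathcal M$, it follows that

$$\langle w,u\rangle^2=\langle w,u_0\rangle^2\lesssim q^{aj}\|u\|^2Q_0(w).$$

Writing $w_j$ for the component of $w$ in $W_j$, we conclude that

$$q^{-aj}\|w_j\|^2\lesssim Q_0(w),\qquad w\perp\mathcal M,\quad j\ge0.\tag{C.6}$$

Since $W_j\perp U_{j-1}$, every unit vector $b\in W_j$ therefore has $Q_0(b)\asymp q^{-aj}$. The same orthogonality gives $\|\Delta_iw\|^2\le\sum_{l\le i}\|w_l\|^2$, so

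$$Q_0(w)\lesssim\sum_lq^{-al}\|w_l\|^2\asymp D_0(w),\qquad w\perp\mathcal M.$$

On $\mathcal M^\perp$, we have $Q_1=Q_0$ and $D_1=D_0$. Only $r+1$ basis functions in $F_j$ lie outside $\mathcal M^\perp$. Hence, on $F_j$,

$$\lambda_{\max}(\breve I)\lesssim r+2\lesssim\log j.\tag{C.7}$$

*Step 5: The smallest eigenvalue.* Let $r\ge2$ and $u\in F_j$, and note that $N^2\lesssim q^{aj}Q_0(u)$. If $j<j_r$ and $0\le i\le r$, then $|\langle\Pi_j^\perp v_r,\chi_i\rangle|\le\|v_r\|^2$. Indeed, $\langle v_r,\chi_i\rangle=\|v_r\|^2$, whereas $\langle\Pi_jv_r,\chi_i\rangle$ is zero for $i<r$, and is $\|\Pi_jv_r\|^2$ for $i=r$.

For $\phi=\mathbf 1$, and for $\phi=\chi_i-\tau_i\mathbf 1$ with $1\le i\le r$, (C.5) and the Cauchy–Schwarz inequality now give

$$\langle u,\phi\rangle^2\lesssim(|\phi|_j^2+\varepsilon_j^2q^{\gamma j})Q_0(u).$$

Put $x_i=\langle u,v_i\rangle$. Using (C.3) and $u\perp\chi_{r+1}$, we obtain

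$$\ell(u)^2\lesssim q^{\gamma j}Q_0(u),\qquad x_{r-1}^2+x_r^2\lesssim\ell(u)^2+\varepsilon_j^2q^{\gamma j}Q_0(u).\tag{C.8}$$

The functions $v_0,\dots,v_{r-2}$ lie in $U_{m_{r-1}}$, and $m_{r-1}\le j^{2/3}$. By Bessel's inequality,

$$\sum_{i\le r-2}\frac{x_i^2}{\|v_i\|^2}\le q^{am_{r-1}}Q_0(u)\lesssim j^{-4}q^{\gamma j}Q_0(u).\tag{C.9}$$

Write $u=z+w$, where $z=\sum_{i\le r}x_iv_i/\|v_i\|^2$ and $w\perp\mathcal M$. Since $j<k_{r+1}\lesssim k_{r-1}^9$, the bound (C.2) is $O(j^{-4})$ for both $v_{r-1}$ and $v_r$. Combining this with (C.8), (C.9), and $Q_0\le\|\cdot\|^2$ gives

$$D_0(z)+Q_0(z)\lesssim j^{-4}q^{\gamma j}Q_0(u).$$

The triangle inequality gives the same bound for $Q_0(w)$. By (C.6), $D_0(w)\lesssim jQ_0(w)$. Therefore,

$$D_0(u)\lesssim j^{-3}q^{\gamma j}Q_0(u)\lesssim\varepsilon_j^2q^{\gamma j}Q_0(u).$$

By (C.8), (C.9), and $\|v_i\|\le1$, we also have

$$D_1(u)=D_0(u)+\sum_{i\le r}x_i^2\lesssim\varepsilon_j^2q^{\gamma j}Q_1(u).$$

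Thus, $1/\lambda_{\min}(\breve I)\lesssim\varepsilon_j^2q^{\gamma j}$. With (C.7), the condition number on $F_j$ is at most a multiple of $\varepsilon_j^2q^{\gamma j}\log j\le q^{\gamma j}/j^2$, as required. $\square$
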